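# Square-, Cube- and Fourth-Root Laws for Whole-Horizon Privacy in Distributed Online Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the cost of protecting each agent's entire stream of data in distributed online optimization with time-varying coupled inequality constraints. There are $N$ agents and $n$ constraints. The functions are convex, bounded, Lipschitz and fixed in advance, and the optimal solutions have path length at most a known $P$. Privacy means $(\varepsilon^2/2)$-zero-concentrated differential privacy over the whole horizon. Put $\rho=1+P/N$. Let $m=N\varepsilon^2$ if all messages are public, and $m=N^2\varepsilon^2$ if a trusted operator is available. For $\varepsilon\le1$ and long horizons, we find the minimax value of the larger of expected dynamic regret and expected violation, per agent and step. It is of order $(n/m)^{1/2}$ if violations may cancel over time and $(n\rho/m)^{1/4}$ if they may not, up to factors polylogarithmic in $m$. For economic dispatch with a binding balance constraint and $P\ge N$, the value without cancellation is of order $(\rho/m)^{1/3}$, up to absolute constants. All three rates are capped at one, and none depends on the horizon. The cube-root rate is attained by a private constraint tracker, and knowledge of $P$ can be removed in that case at a logarithmic cost. Slater's condition is not required.

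## 1 Introduction

Privacy is one of the main reasons to dispatch generators in a distributed way. Cost curves are commercially sensitive, and load profiles reveal the behavior of consumers. In real-time operation these data form a stream, and the same participants are consulted at every step. A useful guarantee must therefore cover a participant's whole stream.

Consider $N$ units. Unit $i$ has output range $\Omega_i$, and at time $t$ it has cost $f_{i,t}$ and local load $D_{i,t}$. The units aim to solve

$$
\min_{x_i\in\Omega_i}\ \sum_{i=1}^N f_{i,t}(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^N (D_{i,t}-x_i)\le0,\qquad t=1,\dots,T. \tag{1.1}
$$

Zhou, Wang and Li (2025) study (1.1) and its extension to general coupled constraints $\sum_i g_{i,t}(x_i)\le 0$. Their agents exchange only multipliers and constraint-tracking variables, which they present as protecting privacy. However, each tracking update adds the change in $Ng_{i,t}(x_{i,t})$ to a weighted average of transmitted values. An observer of the messages who knows the weights can thus recover every net injection $x_{i,t}-D_{i,t}$.

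This paper asks how well the same problem can be solved when privacy is guaranteed. The answer depends on whether a surplus may offset a shortage at another time, and on whether the coupling coefficients change.

### 1.1 Related works

Distributed online optimization with coupled constraints was developed by Yi et al. (2020) and Li et al. (2021), among others. Zhou et al. (2025) state dynamic regret $\mathcal O(T^{3/4}+T^{1/4}P_T)$ and cumulative violation $\mathcal O(T^{7/8}+\sqrt{TP_T})$, where $P_T$ is the path length of the optimal solutions. For a single learner, Sinha and Vaze (2024) control violations without cancellation by an exponential penalty, and Supantha and Sinha (2025) treat dynamic comparators. Pan et al. (2026) let agents share estimates of all decisions. These works give no differential privacy guarantee.

Private allocation has mainly been studied for one static problem (Han et al., 2017; Wu et al., 2022; Huo et al., 2024). The closest work is Hsu et al. (2016), who solve separable convex programs by noisy dual ascent under joint differential privacy (Kearns et al., 2014). Applied to $T$ problems at once, their bound gives an error per step that grows like $\sqrt T$. Private online allocation (Huang and Zhu, 2018; Yang et al., 2026) concerns requests that arrive in sequence, whereas our agents stay for the whole horizon.

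Our analysis also draws on private continual release (Dwork et al., 2010; Chan et al., 2011; Joseph et al., 2018). Cube-root trade-offs between noise and staleness appear there (Jain et al., 2023; Henzinger et al., 2024). Our fourth-root rate has a static counterpart in private query release (Hardt and Rothblum, 2010; Bun et al., 2014). Those works publish statistics of the data. Here the published quantity steers the agents' decisions, depends on them in turn, and must lead to low cost against a moving optimum.

### 1.2 Our contributions

We use the convexity and boundedness assumptions of Zhou et al. (2025), with constants normalized to one. The data are fixed in advance, and $T$ and a bound $P\ge P_T$ are known. Let $\Delta$ be the time needed for a message to reach all agents. For $N\ge2$, $\varepsilon\le1$ and $T\ge3\Delta\rho(1+m)$, we prove the following minimax rates for expected regret and violation, per agent and step.

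| Problem | Violation | Rate (capped at 1) | Gap between bounds |
|---|---|---|---|
| General | cumulative | $(n/m)^{1/2}$ | $\ln^{3/2}(2+m)$ |
| Dispatch, binding balance, $P\ge N$ | stepwise | $(\rho/m)^{1/3}$ | constant |
| General | stepwise | $(n\rho/m)^{1/4}$ | $\ln(2+m)$ |

To our knowledge, these are the first matching bounds for this problem under whole-horizon privacy.

- **Algorithms.** The privacy error does not grow with $T$ at fixed $P$, although the functions may change arbitrarily at every step. We assume neither Slater's condition nor a bound on the multipliers.
- **Constraint tracking.** In dispatch, output increments are much less sensitive than output levels. Tracking the increments, with occasional refreshes, improves the exponent from $1/4$ to the optimal $1/3$. A variant needs no knowledge of $P$ and loses one logarithmic factor.
- **Lower bounds.** They allow arbitrary interaction and perfect forecasts of each agent's own data. The cube-root bound holds for strongly convex quadratic costs and constant public demand.
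- **A threshold for sublinear performance.** On a fixed network with $1\le P=o(T)$, sublinear regret and stepwise violation are jointly achievable if and only if $\varepsilon/\sqrt P\to\infty$.

### 1.3 Brief discussion

The rates show how many participants are needed for a small error $\alpha$ per agent and step over a long horizon. In both examples, messages are public, $\varepsilon\le1$, $n=1$, $P\ge N$, and logarithms are omitted.

**Example 1.1.** Suppose that a microgrid settles its energy balance only at the end of the horizon. Then on the order of $1/(\varepsilon^2\alpha^2)$ agents suffice, whatever the path length. If shortages count at every step, the required number is of order $\rho/(\varepsilon^2\alpha^3)$.

**Example 1.2.** Suppose that the constraint is $\sum_i(D_{i,t}-a_{i,t}x_i)\le0$ with signed, time-varying coefficients, as for a line flow under changing network conditions. With stepwise violation, the worst-case requirement rises to order $\rho/(\varepsilon^2\alpha^4)$, even for scalar decisions.

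With a trusted operator, each of these population sizes is replaced by its square root.

### 1.4 Organization and notation

Section 2 gives the model, Section 3 the algorithms, and Section 4 the upper and lower bounds. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm, $[\cdot]_+$ for the componentwise positive part, and $\mathcal P_\Omega$ for projection onto $\Omega$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Agents communicate over directed graphs $G(t)$ that do not depend on their data.

**Assumption 2.1.** For every $l\ge1$, the union of $G((l-1)B+1),\dots,G(lB)$ is strongly connected.

Suppose that agents relay what they receive. Each complete window then informs at least one new agent, until all are informed. Hence every message reaches all agents within $\Delta=NB$ steps. Any smaller positive integer with this property can be used as $\Delta$.

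### 2.2 Problem formulation

At time $t$, agent $i$ chooses $x_{i,t}\in\Omega_i\subset\mathbb R^{d_i}$ and then learns $f_{i,t}$ and $g_{i,t}$. The problem at time $t$ is

$$
\min_{x_i\in\Omega_i}\ f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i)\qquad\text{s.t.}\qquad g_t(x)=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_n. \tag{2.1}
$$

The data of agent $i$ are $Z_i=(\Omega_i,(f_{i,t},g_{i,t})_{t\le T})$. They are fixed before the algorithm draws its randomness.

**Assumption 2.2.** Each $\Omega_i$ is nonempty, compact and convex, with diameter at most 1. Each $f_{i,t}$ and each component of $g_{i,t}$ is convex and differentiable. On $\Omega_i$, the norms $\|\nabla f_{i,t}\|$, $\|g_{i,t}\|$ and $\|\nabla g_{i,t}\|$ are at most 1.

**Assumption 2.3.** The problems (2.1) have optimal solutions $x_t^*$ with
$$P_T=\sum_{t=2}^T\sum_{i=1}^N\|x^*_{i,t}-x^*_{i,t-1}\|\le P.$$

If solutions are not unique, any selection may be used. We put $\rho=1+P/N$ and $\rho_T=1+P_T/N$. The next assumption is used only in results on dispatch.

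**Assumption 2.4.** (a) We have $n=1$, $\Omega_i\subseteq[0,1]$, and $g_{i,t}(x)=D_{i,t}-x$ with $D_{i,t}\in[0,1]$. (b) The balance constraint binds, that is, $g_t(x_t^*)=0$ for all $t$.

**Definition 2.1.** The dynamic regret, cumulative violation and stepwise violation are

$$
Reg_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\quad
Vio_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,\quad
Vio_T^+=\sum_{t=1}^T\big\|[g_t(x_t)]_+\big\|.
$$

The first two are the metrics of Zhou et al. (2025). We also write $r_t(x)=(f_t(x)-f_t(x_t^*))/N$ and $\bar g_t=g_t/N$, so that $|r_t|\le1$ and $\|\bar g_t\|\le1$.

### 2.3 Privacy

Let $\mathsf D_\kappa$ denote the Rényi divergence of order $\kappa$. Two laws $\mu,\mu'$ are *$\varepsilon$-close* if

$$
\max\{\mathsf D_\kappa(\mu\|\mu'),\mathsf D_\kappa(\mu'\|\mu)\}\le\kappa\varepsilon^2/2\qquad\text{for all }\kappa>1.
$$

This is $(\varepsilon^2/2)$-zero-concentrated differential privacy. We use the following facts from Bun and Steinke (2016).

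- **(F1)** $\mathsf D_\kappa(\mathcal N(u,\sigma^2I)\|\mathcal N(u',\sigma^2I))=\kappa\|u-u'\|^2/(2\sigma^2)$.
- **(F2)** Bounds on $\mathsf D_\kappa$ add under adaptive composition and are preserved by post-processing.
- **(F3)** If changing one input of a mechanism gives $\varepsilon$-close laws, then changing $s$ inputs gives $s\varepsilon$-close laws.

They also show that this notion follows from pure $\varepsilon$-differential privacy and implies $(\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\delta)},\delta)$-differential privacy.

In a distributed protocol, the *transcript* $Y$ consists of the public randomness and all messages. Each message is drawn from a law determined by the sender's data and the preceding transcript. Given $Y$, the agents' decisions are independent, and each has a law determined by $Y$ and that agent's data. This description covers private coins, whose conditional law given $Y$ depends only on their owner's data.

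**Definition 2.2.** A protocol is *locally $\varepsilon$-private* if replacing any one $Z_i$ gives $\varepsilon$-close laws of $Y$. An algorithm, possibly centralized, is *jointly $\varepsilon$-private* if replacing any one $Z_i$ gives $\varepsilon$-close laws of $(x_{j,t})_{j\ne i,\,t\le T}$.

Local privacy implies joint privacy by (F2). Privacy is required for all data satisfying Assumption 2.2, together with Assumption 2.4(a) in the case of dispatch. It must not rely on the global Assumptions 2.3 and 2.4(b). Physical measurements of the grid are outside this model.

To treat both notions together, put

$$
m=N\varepsilon^2\ \ \text{(local)},\qquad m=N^2\varepsilon^2\ \ \text{(joint)},\qquad \ell=\ln(2+m).
$$

## 3 Algorithm design

**Private averages.** Given local vectors with $\|\zeta_i\|\le s$, the operation $\mathrm{Avg}(\zeta_i;s,\sigma)$ returns $\frac1N\sum_i\zeta_i+\xi$ to all agents within $\Delta$ steps. Here $\xi\sim\mathcal N(0,\sigma^2I)$ is fresh noise.

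In the local model, each agent adds $\mathcal N(0,N\sigma^2I)$ to its vector, and the $N$ noisy reports are relayed. In the joint model, a trusted operator receives the vectors confidentially and publishes their noisy average.

**Schedule.** We assume $T\ge2\Delta$, since otherwise the upper bounds below hold for any constant decision. Given an integer $K_0\in[1,T/(2\Delta)]$, put

$$
L=\lfloor T/(2K_0)\rfloor,\qquad K=\lfloor T/(2L)\rfloor .
$$

Then $L\ge\Delta$ and $K_0\le K\le2K_0$. Divide the first $2KL$ steps into blocks of length $L$. In the remaining steps, agents keep their last decisions.

Two independent *threads* play the odd and the even blocks, as in Weinberger and Ordentlich (2002). In its $k$-th block, called round $k$, a thread plays a fixed point $x(k)$. It consults the data only at one time $\tau_k$, drawn uniformly from the block with public randomness. Its averages are computed while the other thread plays. We describe one thread, which starts from a locally chosen $x_i(1)\in\Omega_i$.

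**General constraints.** The multiplier has the form $\Lambda_kw_k$, with direction $w_k\in W=\{w\in\mathbb R^n_+:\|w\|\le1\}$. The scale $\Lambda_k$ doubles whenever enough violation has been observed. This is a discrete version of the exponential penalty of Sinha and Vaze (2024), with a threshold that absorbs the noise. Put

$$
\sigma^2=8K/m,\quad \nu=\sigma\sqrt n,\quad \eta=\sqrt{\rho/K},\quad A=3\sqrt{\rho K},\quad H=2A+4\Gamma,
$$

where $K_0$ and $\Gamma$ depend on the mode:

- *Cumulative mode:* $K_0=\lfloor T/(2\Delta)\rfloor$ and $\Gamma=2(1+2\nu)\sqrt K+4\sigma\sqrt{K\ell}$.
- *Stepwise mode:* $K_0=\min\{\lfloor T/(2\Delta)\rfloor,\lceil\sqrt{\rho m/n}\,\rceil\}$ and $\Gamma=2K\nu$.

> **Algorithm 1** (general coupled constraints). Set $\Lambda_1=1$ and $Q=0$. For $k=1,\dots,K$:
>
> 1. Obtain $y_k=\mathrm{Avg}(g_{i,\tau_k}(x_i(k));1,\sigma)$.
> 2. In cumulative mode, set $w_1=0$ and $w_k=\mathcal P_W\big[w_{k-1}+y_{k-1}/((1+2\nu)\sqrt K)\big]$ for $k\ge2$. In stepwise mode, set $w_k=[y_k]_+/\|[y_k]_+\|$, with $0/0=0$.
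> 3. Set $x_i(k+1)=\mathcal P_{\Omega_i}\big[x_i(k)-\frac{\eta}{\Lambda_k}\big(\nabla f_{i,\tau_k}(x_i(k))+\Lambda_k\nabla g_{i,\tau_k}(x_i(k))^\top w_k\big)\big]$.
> 4. Add $w_k^\top y_k$ to $Q$. If $Q\ge H$, set $\Lambda_{k+1}=2\Lambda_k$ and $Q=0$. Otherwise set $\Lambda_{k+1}=\Lambda_k$.

**Dispatch.** Algorithm 1 measures the constraint afresh in every round. In dispatch, the imbalance changes for two reasons. Total demand moves, by at most $P_T$ overall, and outputs move by small gradient steps. We track the output increments and refresh the full imbalance only occasionally. This combines the constraint tracker of Zhou et al. (2025) with the idea of a two-level private counter (Chan et al., 2011).

Take $K_0=\lfloor T/(2\Delta)\rfloor$. For a parameter $v\ge1$, put

$$
\eta=v/K,\qquad b=\lceil1/\eta\rceil,\qquad \sigma_1^2=16\lceil K/b\rceil/m,\qquad \sigma_2^2=144\eta^2K/m.
$$

> **Algorithm 2** (dispatch with a private tracker). For $k=1,\dots,K$:
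>
> 1. If $b$ divides $k-1$, refresh: $y_k=\mathrm{Avg}(D_{i,\tau_k}-x_i(k);1,\sigma_1)$.
> 2. Otherwise track: $y_k=y_{k-1}+\mathrm{Avg}(x_i(k-1)-x_i(k);3\eta,\sigma_2)$.
> 3. Set $\lambda_k=2\,\mathrm{sign}(y_k)$ and $x_i(k+1)=\mathcal P_{\Omega_i}\big[x_i(k)-\eta\big(f'_{i,\tau_k}(x_i(k))-\lambda_k\big)\big]$.

**Unknown path length.** The best $v$ depends on $P_T$, so we run several values and combine their decisions. For $m\ge1$, put

$$
J=1+\lfloor\log_2\min\{m,K\}\rfloor,\quad m'=\frac m{3J},\quad v_j=2^{j-1},\quad e_j=15\sqrt{\frac{2\ell v_j}{m'}},\quad \sigma_3^2=\frac{24JK}m .
$$

> **Algorithm 3** (dispatch without knowledge of $P$). Simulate $J$ copies of Algorithm 2 with the same times $\tau_k$. Copy $j$ uses $(v_j,m')$ in place of $(v,m)$, and has iterates $x^j(k)$ and tracker $y_k^j$. Let $\pi_1$ be uniform on $\{1,\dots,J\}$. For $k=1,\dots,K$:
>
> 1. Play $x_i(k)=\sum_j\pi_k^jx_i^j(k)$.
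> 2. If copy $j$ refreshes, obtain $d_k^j=\mathrm{Avg}(D_{i,\tau_k};1,\sigma_1)$ with that copy's $\sigma_1$. Otherwise set $d_k^j=d_{k-1}^j$.
> 3. Obtain $\hat d_k$ by projecting $0$ successively onto $[d_k^j-e_j,d_k^j+e_j]$ for $j=1,\dots,J$.
> 4. Obtain $c_k=\mathrm{Avg}\big((f_{i,\tau_k}(x_i^j(k))-f_{i,\tau_k}(x_i^1(k)))_{j\le J};\sqrt J,\sigma_3\big)$.
> 5. Set $z_k^j=c_k^j+2\min\{1,|\hat d_k-d_k^j+y_k^j|+e_j\}$. Let $\pi_{k+1}$ be the projection of $\pi_k-z_k/\sqrt{KJ(9+\sigma_3^2)}$ onto the probability simplex.

**Remark 3.1.** The state of Algorithms 1 and 2 consists only of quantities from the current and preceding rounds. Algorithm 3 keeps $J=\mathcal O(\ell)$ such states and evaluates each sampled cost at $J$ points.

## 4 Theoretical analysis

### 4.1 Upper bounds

Write $r(k)=r_{\tau_k}(x(k))$ and $g(k)=\bar g_{\tau_k}(x(k))$. Assumptions 2.1 and 2.2 hold throughout. Assumption 2.3 holds in every statement about accuracy.

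**Lemma 4.1.** *Algorithms 1–3 are $\varepsilon$-private in the model used to define $m$.*

*Proof.* Replace $Z_i$, and condition on the public randomness and all earlier published values. The other agents' reports are unchanged, and agent $i$'s report moves by at most $2s$. By (F1), one call contributes at most

$$
\frac{\kappa\varepsilon^2}{2}\cdot\frac{4s^2}{m\sigma^2}
$$

to $\mathsf D_\kappa$, in either model. There are two threads, so it suffices that $\sum s^2/\sigma^2\le m/8$ in each.

In Algorithm 1 the sum is $K/\sigma^2=m/8$. In Algorithm 2 the increments are at most $3\eta$, because $|f'_{i,t}|\le1$ and $|\lambda_k|\le2$. Its two kinds of calls contribute at most $m/16$ each. In Algorithm 3 the sum is at most $J(m'/8+m'/16)+m/24<m/8$.

Each agent's decisions depend only on its own data and the published values, so (F2) completes the proof. ∎

**Lemma 4.2.** *Let $a\ge0$, and let $\phi_t$ be fixed functions with $|\phi_t|\le1$.*

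*(a) If $\mathbb E\sum_k\phi_{\tau_k}(x(k))\le aK$ in both threads, then $\mathbb E\sum_t\phi_t(x_t)\le(a+1/K)T$.*

*(b) If $\mathbb E\|[\sum_kg(k)]_+\|\le aK$ in both threads, then $\mathbb E\,Vio_T\le(a+2/\sqrt K)NT$.*

*Proof.* The point $x(k)$ is independent of $\tau_k$. Hence the expected sum of $\phi_t(x(k))$ over its block is $L\,\mathbb E\phi_{\tau_k}(x(k))$. Fewer than $2L\le T/K$ steps lie outside the blocks. This proves (a).

For (b), subtract $g(k)$ from the block average of $\bar g_t(x(k))$. These vectors are martingale differences with second moment at most 1, so their sum has expected norm at most $\sqrt K$. The map $u\mapsto\|[u]_+\|$ is subadditive and 1-Lipschitz, which gives (b). ∎

The next lemma is the dynamic regret bound of Zinkevich (2003), with varying step sizes.

**Lemma 4.3.** *Let $x_{k+1}=\mathcal P_\Omega[x_k-\eta_k\nabla\psi_k(x_k)]$. Suppose that $\Omega$ has diameter at most 1, the $\psi_k$ are convex, and $\eta_k>0$ is nonincreasing. Then for all $u_1,\dots,u_K\in\Omega$,*

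$$
\sum_{k=1}^K\big(\psi_k(x_k)-\psi_k(u_k)\big)\le\frac{\frac12+\sum_{k<K}\|u_{k+1}-u_k\|}{\eta_K}+\frac12\sum_{k=1}^K\eta_k\|\nabla\psi_k(x_k)\|^2 .
$$

*Proof.* By convexity and nonexpansiveness of projection, the $k$-th term is at most

$$
\frac{\|x_k-u_k\|^2-\|x_{k+1}-u_k\|^2}{2\eta_k}+\frac{\eta_k}2\|\nabla\psi_k(x_k)\|^2 .
$$

Also $\|x_{k+1}-u_{k+1}\|^2-\|x_{k+1}-u_k\|^2\le2\|u_{k+1}-u_k\|$. Summing by parts and using $\|x_k-u_k\|\le1$ gives the claim. ∎

**Lemma 4.4.** *In Algorithm 1, put $\xi_k=y_k-g(k)$ and $a=(A+\Gamma)/K$. Suppose that every interval $\mathcal I$ of rounds satisfies*

$$
\Big|\sum_{k\in\mathcal I}w_k^\top\xi_k\Big|\le\Gamma,\qquad\sum_{k\in\mathcal I}w_k^\top y_k\ge-\Gamma. \tag{4.1}
$$

*Then $\sum_kr(k)\le3aK$ and $V:=\sum_kw_k^\top g(k)\lesssim aK\ln(2+1/a)$.*

*Proof.* Apply Lemma 4.3 to agent $i$, with $\psi_k=f_{i,\tau_k}+\Lambda_kw_k^\top g_{i,\tau_k}$ and $u_k=x^*_{i,\tau_k}$. The gradients have norm at most $2\Lambda_k$. Passing to a subsequence of the optimal solutions does not increase their path length. Averaging over $i$ and using $w_k^\top g_{\tau_k}(x^*_{\tau_k})\le0$, we obtain

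$$
\sum_kr(k)+\sum_k\Lambda_kw_k^\top g(k)\le\Lambda_K(\rho/\eta+2\eta K)=\Lambda_KA .
$$

Write $\Lambda_K=2^{j_*}$, and let stage $j$ be the interval on which $\Lambda_k=2^j$. By (4.1), the sum of $w_k^\top g(k)$ is at least $H-\Gamma$ in each stage $j<j_*$. It is at least $-2\Gamma$ in stage $j_*$. Therefore

$$
\sum_kr(k)\le2^{j_*}A-(2^{j_*}-1)(2A+3\Gamma)+2^{j_*+1}\Gamma=2A+3\Gamma-2^{j_*}(A+\Gamma).
$$

This proves the first claim. Since $\sum_kr(k)\ge-K$, it also gives $2^{j_*}\le3+1/a$.

Before the last round of any stage, the counter is below $H$. Each stage therefore contributes at most $H+\Gamma+1\le5aK$ to $V$. There are $j_*+1$ stages, which proves the second claim. ∎

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, and let $\varepsilon>0$. Put*

$$
\alpha_{\rm c}=\sqrt{\frac{\Delta\rho}T}+\sqrt{\frac{n+\ell}m},\qquad
\alpha_{\rm s}=\sqrt{\frac{\Delta\rho}T}+\Big(\frac{n\rho}m\Big)^{1/4}.
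$$

*Algorithm 1 is $\varepsilon$-private. In cumulative mode,*

$$
\mathbb E\,Reg_T\lesssim NT\alpha_{\rm c},\qquad\mathbb E\,Vio_T\lesssim NT\alpha_{\rm c}\ln(2+1/\alpha_{\rm c}).
$$

*In stepwise mode,*

$$
\mathbb E\,Reg_T\lesssim NT\alpha_{\rm s},\qquad\mathbb E\,Vio_T^+\lesssim NT\alpha_{\rm s}\ln(2+1/\alpha_{\rm s}).
$$

*Proof.* Let $\mathcal E$ be the event $\sum_k\|\xi_k\|^2\le4K\nu^2$. By Gaussian concentration of the norm, it fails with probability at most $e^{-Kn/2}\le1/K$.

*Stepwise mode.* On $\mathcal E$ we have $\sum_k\|\xi_k\|\le\Gamma$. Also $w_k^\top y_k=\|[y_k]_+\|\ge0$. Thus (4.1) holds, and

$$
\sum_k\|[g(k)]_+\|\le\sum_k\big(w_k^\top y_k+\|\xi_k\|\big)\le V+2\Gamma .
$$

We may assume $m\ge n\rho$, since otherwise the claim is trivial. The choice of $K_0$ then gives

$$
a=3\sqrt{\rho/K}+2\sqrt{8nK/m}\lesssim\alpha_{\rm s}.
$$

*Cumulative mode.* On $\mathcal E$ we have $\sum_k\|y_k\|^2\le K(1+2\nu)^2$. The set $W$ has diameter at most $\sqrt2$. The one-step inequality in the proof of Lemma 4.3, applied to the dual update, gives

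$$
\sum_{k\in\mathcal I}(w-w_k)^\top y_k\le\tfrac32(1+2\nu)\sqrt K\le\Gamma \tag{4.2}
$$

for every interval $\mathcal I$ and every $w\in W$. Taking $w=0$ gives the second part of (4.1).

The vector $w_k$ is determined before $\xi_k$ is drawn. The exponential maximal inequality for martingales therefore gives

$$
\Pr\Big(\max_{k\le K}\Big|\sum_{l\le k}w_l^\top\xi_l\Big|>2\sigma\sqrt{K\ell}\Big)\le2e^{-2\ell}\le m^{-1/2}.
$$

Outside this event, the first part of (4.1) holds too. Maximizing (4.2) over $w$ then yields

$$
\Big\|\Big[\sum_kg(k)\Big]_+\Big\|\le V+2\Gamma+\Big\|\sum_k\xi_k\Big\| .
$$

The last term has expectation at most $\nu\sqrt K\le\Gamma$. Since $K\ge T/(4\Delta)$, we have $a\lesssim\alpha_{\rm c}$.

In both modes the exceptional events have total probability at most $a$. On these events, the sampled regret and violation are at most $K$. The function $a\ln(2+1/a)$ is increasing, so Lemmas 4.1, 4.2 and 4.4 give the theorem. ∎

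For dispatch, define the convex function $F_t(x)=r_t(x)+2|\bar g_t(x)|$. Write $D(k)=\frac1N\sum_iD_{i,\tau_k}$.

**Lemma 4.5.** *Suppose Assumption 2.4 holds. Then $F_t\ge\max\{|r_t|,|\bar g_t|\}$ on $\prod_i\Omega_i$. For every $v\ge1$, Algorithm 2 satisfies*

$$
\frac1K\,\mathbb E\sum_kF_{\tau_k}(x(k))\le\frac{5\rho_T}v+\frac{5v}K+54\sqrt{\frac vm}. \tag{4.3}
$$

*Proof.* If $x$ has a shortage, raise the coordinates that lie below $x_t^*$ toward $x_t^*$ until balance holds. If it has a surplus, lower the coordinates that lie above $x_t^*$ in the same way. This produces a feasible point at $\ell_1$-distance $|g_t(x)|$ from $x$. Hence $r_t(x)\ge-|\bar g_t(x)|$, which proves the first claim.

Let $k^\circ$ be the last refresh up to round $k$. The output increments telescope, so

$$
y_k=D(k^\circ)-\frac1N\sum_ix_i(k)+\xi_k, \tag{4.4}
$$

where $\xi_k$ is a centered Gaussian. Its variance is at most

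$$
\sigma_1^2+(b-1)\sigma_2^2\le32v/m+144v/m=176v/m.
$$

By Assumption 2.4(b), the sequence $D(k)$ has total variation at most $P_T/N$. Each of its increments affects $D(k)-D(k^\circ)$ in at most $b-1\le1/\eta$ rounds. Therefore

$$
\mathbb E\sum_k|y_k-g(k)|\le\frac{P_T}{N\eta}+K\sqrt{176v/m}. \tag{4.5}
$$

Apply Lemma 4.3 with $\psi_k(x)=f_{i,\tau_k}(x)-\lambda_kx$ and average over $i$. Since the optimal solutions are balanced,

$$
\sum_k\big(r(k)+\lambda_kg(k)\big)\le\rho_T/\eta+\tfrac92\eta K .
$$

Finally, $\lambda_kg(k)\ge2|g(k)|-4|y_k-g(k)|$. Combining these two inequalities with (4.5) gives (4.3). ∎

**Theorem 4.2.** *Suppose Assumptions 2.1–2.4 hold, and let $\varepsilon>0$. Define*

$$
Err_T=\sum_{t=1}^T\big(|f_t(x_t)-f_t(x_t^*)|+|g_t(x_t)|\big),
$$

*which bounds both $Reg_T$ and $Vio_T^+$.*

*(a) Algorithm 2 with $v=\max\{1,\min\{\rho^{2/3}m^{1/3},\sqrt{\rho K}\}\}$ is $\varepsilon$-private, and*

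$$
\mathbb E\,Err_T\lesssim NT\Big[\sqrt{\Delta\rho/T}+(\rho/m)^{1/3}\Big].
$$

*(b) If $m\ge1$, then Algorithm 3, which does not use $P$, is $\varepsilon$-private, and*

$$
\mathbb E\,Err_T\lesssim\ell\,NT\Big[\sqrt{\Delta\rho_T/T}+(\rho_T/m)^{1/3}\Big].
$$

*Proof.* Privacy is Lemma 4.1. Part (a) is trivial if $m<\rho$. Otherwise, substitute $v$ into (4.3) and apply Lemma 4.2(a) to $|r_t|$ and $|\bar g_t|$.

For (b), fix a copy $j$. We compare the played decisions with those of this copy.

*Estimation errors.* Each copy $l$ has two relevant errors. The first is the noise in $d_k^l$. The second is $d_k^l-y_k^l-\frac1N\sum_ix_i^l(k)$, in which the stale demand cancels by (4.4). Both are centered Gaussians with variance at most $(176+32)v_l/m'\le15^2v_l/m'$.

For each of these $2J$ errors, take the amount by which its absolute value exceeds the corresponding $e_l$. Let $\chi_k$ be the sum of these amounts. A standard normal $G$ satisfies $\mathbb E[|G|-u]_+\le e^{-u^2/2}$ for $u\ge0$. Since $v_l\le m$,

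$$
\mathbb E\chi_k\le30\sum_l\sqrt{v_l/m'}\,e^{-\ell}\lesssim J^{3/2}/m\lesssim\ell/\sqrt m .
$$

Let $b_j$ be the refresh period of copy $j$. Let $\omega_k$ be the total variation of $D(\cdot)$ over its last $b_j-1$ increments up to round $k$. Then $\sum_k\omega_k\le K\rho_T/v_j$.

Every copy $l\ge j$ has refresh period at most $b_j$. Its interval in step 3 is therefore within distance $\omega_k+\chi_k$ of $D(k)$. For an interval $U$ and real numbers $u,d$, we have
$$|\mathcal P_U(u)-d|\le\max\{|u-d|,\mathrm{dist}(d,U)\}.$$
The error after the $j$-th projection is at most $2e_j+\omega_k+\chi_k$, and later projections preserve this bound. Thus

$$
\delta_k:=|\hat d_k-D(k)|+\chi_k\le2e_j+\omega_k+2\chi_k .
$$

*Combining the copies.* For every $l$,

$$
|\bar g_{\tau_k}(x^l(k))|-\delta_k\le\min\{1,|\hat d_k-d_k^l+y_k^l|+e_l\}\le|\bar g_{\tau_k}(x^l(k))|+2e_l+\delta_k .
$$

The noise in $c_k$ is centered and independent of $\pi_k$. By convexity of $F_t$,

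$$
\mathbb E\big[F_{\tau_k}(x(k))-F_{\tau_k}(x^j(k))\big]\le\mathbb E\big[\pi_k^\top z_k-z_k^j+4\delta_k\big]+4e_j .
$$

Since $\mathbb E\|z_k\|^2\le J(9+\sigma_3^2)$, projected gradient descent on the simplex gives

$$
\frac1K\,\mathbb E\sum_k(\pi_k^\top z_k-z_k^j)\le\frac32\sqrt{J(9+\sigma_3^2)/K}\lesssim\sqrt{J/K}+J/\sqrt m .
$$

Add (4.3) for copy $j$, and use $J\lesssim\ell$ and $e_j\lesssim\ell\sqrt{v_j/m}$. This yields

$$
\frac1K\,\mathbb E\sum_kF_{\tau_k}(x(k))\lesssim\ell\Big[\frac{\rho_T}{v_j}+\frac{v_j}K+\sqrt{\frac{v_j}m}+\frac1{\sqrt K}\Big].
$$

The claim is trivial if $\rho_T>\min\{m,K\}$. Otherwise $\min\{\rho_T^{2/3}m^{1/3},\sqrt{\rho_TK}\}$ lies in $[1,\min\{m,K\}]$, so some $v_j$ is within a factor two of it. Choosing this $j$ and applying Lemma 4.2(a) proves (b). ∎

### 4.2 Lower bounds

The constructions hide a bit string in the data of a small group. Good performance forces the other agents to respond to the string, while privacy prevents them from learning it.

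Let $I=\{1,\dots,M\}$ with $M=\lfloor N/2\rfloor$, and let $M'=N-M\ge M$. Consider a family of instances indexed by $\theta\in\{0,1\}^R$ and $S\subseteq I$. An agent $i\in S$ has data $Z_i^\theta$. Every other agent has data that depend on neither $\theta$ nor $S$. Let $X$ collect all decisions of the agents outside $I$.

The next lemma uses the packing method of Bun and Steinke (2016) in the joint model. In the local model it uses an information contraction of the kind developed by Duchi et al. (2013) and Joseph et al. (2019).

**Lemma 4.6.** *Let $N\ge2$ and $\varepsilon\le1$. For $\bar s\in\{1,\dots,M\}$, put $s_*=\min\{\bar s,N\sqrt{R/m}\}$. There is a number $s_0\ge s_*/800$, depending only on these parameters and the privacy model, with the following property.*

*For every $\varepsilon$-private algorithm and every decoder $\hat\theta(X)$, some instance with $s_0\le|S|\le\bar s$ makes the expected number of wrong bits at least $R/50$.*

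*Proof.* Note that $s_*\ge1$. Let $\theta$ be uniform, and let $e$ be the expected fraction of wrong bits. Let $H_2$ be binary entropy in nats. Fano's inequality for each bit and concavity give $\mathsf I(\theta;X)\ge R(\ln2-H_2(e))$. Since $H_2(1/25)<\ln2-1/2$,

$$
\mathsf I(\theta;X)\le R/2\quad\Longrightarrow\quad e\ge1/25. \tag{4.6}
$$

The mutual information is at most the average Kullback–Leibler divergence from any fixed reference law. We take the reference law given by $S=\emptyset$.

*Joint model.* Fix $S$ of size $s_0=\lfloor s_*\rfloor$. As a function of the data in $I$, the output $X$ satisfies the hypothesis of (F3). Hence $\mathsf I(\theta;X)\le s_0^2\varepsilon^2/2\le R/2$, and (4.6) applies.

*Local model.* If $s_*<800$, use the preceding argument with $s_0=1$. Otherwise, put each $i\in I$ into $S$ independently with probability $\beta=s_*/(4M)$.

Only finitely many data values occur, so the message laws have densities with respect to common dominating kernels. Group these densities by sender. The density of $Y$ is then a product with one factor for each agent.

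For $i\in I$, write this factor as $p_i^\theta(Y)$ if $i\in S$ and as $p_i^\emptyset(Y)$ otherwise. Put $L_i=p_i^\theta/p_i^\emptyset$. Privacy makes all transcript laws mutually absolutely continuous, so $L_i$ is defined almost surely. Let $\mu_\theta$ be the law of $Y$ averaged over $S$, and let $\mu_\emptyset$ be the reference law. Then

$$
\frac{d\mu_\theta}{d\mu_\emptyset}=\prod_{i\in I}\big(1+\beta(L_i-1)\big).
$$

Let $\mathbb E_i$ denote expectation given $\theta$ and $i\notin S$. For any fixed data of the other agents, $L_i$ is the likelihood ratio produced by replacing agent $i$'s data. Hence $\mathbb E_iL_i=1$, and privacy with $\kappa=2$ gives $\mathbb E_iL_i^2\le e^{\varepsilon^2}$. Using $\ln(1+u)\le u$,

$$
\begin{aligned}
\mathrm{KL}(\mu_\theta\|\mu_\emptyset)
&\le\beta\sum_{i\in I}\mathbb E_{\mu_\theta}(L_i-1)
=\beta\sum_{i\in I}\mathbb E_i\big[(1+\beta(L_i-1))(L_i-1)\big]\\
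&\le M\beta^2(e^{\varepsilon^2}-1)\le\frac{s_*^2\varepsilon^2}{8M}\le\frac{NR}{8M}\le\frac R2 .
\end{aligned}
$$

The decisions $X$ are generated from $Y$ and fixed data, so (4.6) applies.

By Chebyshev's inequality, $|S|$ falls outside $[s_*/8,3s_*/8]$ with probability at most $16/s_*\le1/50$. Some pair $(\theta,S)$ with $|S|$ in this range therefore has expected error fraction at least $1/25-1/50$. Take $s_0=s_*/8$. ∎

We also need a standard embedding in the style of Kashin (1977).

**Lemma 4.7.** *If $h=1$ or $h\le M'/100$, there are $a_1,\dots,a_{M'}\in\{-1,1\}^h$ such that $\{\sum_ju_ja_j:|u_j|\le1\}$ contains the centered Euclidean ball of radius $M'/3$.*

*Proof.* For $h=1$, take $a_j=1$. Otherwise choose independent uniform sign vectors. For a unit vector $y$, the variable $a_j^\top y$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|a_j^\top y|\ge1/\sqrt3$.

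Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give

$$
\mathbb E\sup_{\|y\|=1}\Big(\mathbb E|a_1^\top y|-\frac1{M'}\sum_j|a_j^\top y|\Big)\le\frac2{M'}\,\mathbb E\Big\|\sum_ja_j\Big\|\le2\sqrt{h/M'}\le\frac15 .
$$

Thus some choice satisfies $\sum_j|a_j^\top y|\ge M'\|y\|/3$ for all $y$. The left side is the support function of the set in question. ∎

**Theorem 4.3.** *Let $N\ge2$, $0<\varepsilon\le1$ and $T\ge3(\rho+m)$. Fix an $\varepsilon$-private algorithm in either model. For each of the following statements there is an instance satisfying Assumptions 2.2 and 2.3 on which it holds.*

*(a) $P_T=0$ and $\mathbb E[Reg_T+Vio_T]\gtrsim NT\min\{1,(n/m)^{1/2}\}$.*

*(b) $d_i=n$ for all $i$, and $\mathbb E[Reg_T+Vio_T^+]\gtrsim NT\min\{1,(n\rho/m)^{1/4}\}$.*

*(c) Provided $n=1$ and $P\ge N$: Assumption 2.4 holds, the costs are strongly convex quadratics, the loads are constant and public, and*
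$$\mathbb E[Reg_T+Vio_T^+]\gtrsim NT\min\{1,(\rho/m)^{1/3}\}.$$

*The bounds hold on every network, even if each agent knows all its own data in advance.*

*Proof.* **Construction for (a) and (b).** Divide time into $\Pi$ phases of $h$ slots each, where every slot has at least $T/(2\Pi h)$ steps. Slot $q$ of phase $p$ carries $\theta_{pq}\in\{0,1\}^n$, so $R=\Pi hn$.

Every $\Omega_i$ is the cube $[-1/(2\sqrt n),1/(2\sqrt n)]^n$. Assign the vectors of Lemma 4.7 to the agents outside $I$. In slot $(p,q)$, agent $j\notin I$ has

$$
f_{j,t}(x)=\frac{a_{jq}\mathbf 1^\top x}{2\sqrt n},\qquad g_{j,t}(x)=-a_{jq}x .
$$

Agents in $I$ have zero cost. Their constraint function is the constant $\theta_{pq}/(6\sqrt n)$ if they belong to $S$, and zero otherwise. Assumption 2.2 holds.

Put $X_t=\sum_{j\notin I}a_{jq}x_{j,t}$ and $X_t^*=|S|\theta_{pq}/(6\sqrt n)$. The problem at time $t$ is to minimize $\mathbf 1^\top X_t/(2\sqrt n)$ subject to $X_t\ge X_t^*$.

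Take $\bar s=\lfloor M/\sqrt h\rfloor$ and let $|S|\le\bar s$. For each phase $p$ and coordinate $l$, the vector $(|S|\theta_{pq,l}/3)_{q\le h}$ has norm at most $M'/3$. By Lemma 4.7 it equals $\sum_ju_{jl}a_j$ with $|u_{jl}|\le1$. The decisions $x_{jl}=u_{jl}/(2\sqrt n)$ then give $X_t=X_t^*$ in every slot of the phase. Thus one point is optimal throughout each phase, and $P_T\le(\Pi-1)N$.

Since $\|u\|\ge\|u\|_1/\sqrt n$, every decision satisfies

$$
f_t(x_t)-f_t(x_t^*)+\|[g_t(x_t)]_+\|\ge\frac{\|X_t-X_t^*\|_1}{2\sqrt n}. \tag{4.7}
$$

Decode $\theta_{pq,l}$ as 1 if the slot average of coordinate $l$ of $X_t$ is at least $s_0/(12\sqrt n)$. When $|S|\ge s_0$, a wrong bit means that this average misses its target by at least $s_0/(12\sqrt n)$. By Lemma 4.6 and (4.7), some instance has

$$
\mathbb E[Reg_T+Vio_T^+]\ge\frac R{50}\cdot\frac T{2\Pi h}\cdot\frac{s_0}{24n}\gtrsim Ts_* . \tag{4.8}
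$$

For (a), take $\Pi=h=1$. The problem is then static and linear. Applying (4.7) to the time-averaged decision gives (4.8) with $Vio_T$ in place of $Vio_T^+$. Here $P_T=0$ and $s_*\gtrsim N\min\{1,\sqrt{n/m}\}$.

For (b), put $\varphi=\sqrt{m/(n\rho)}$, $\Pi=\lfloor\rho\rfloor$ and $h=\max\{1,\lfloor\varphi/300\rfloor\}$. Since $m\le N^2$, either $h=1$ or $h\le M/100$. Hence Lemma 4.7 applies and $\bar s\ge1$. Also $P_T\le P$ and $\Pi h\le\rho+m\le T$. Finally, $\varphi/600\le h\le\max\{1,\varphi\}$, so

$$
s_*\gtrsim N\min\{h^{-1/2},\sqrt h/\varphi\}\gtrsim N\min\{1,\varphi^{-1/2}\}.
$$

This proves (b).

**Construction for (c).** Divide time into $R$ slots of at least $T/(2R)$ steps each. Slot $q$ carries one bit $\theta_q$. Let $\Omega_i=[0,1]$. Let $D_{i,t}=1$ for $i\in I$ and $D_{i,t}=0$ otherwise. In slot $q$, set $f_{i,t}(x)=x^2/16+b_{i,t}x$, where

$$
b_{i,t}=\begin{cases}3/8,&i\notin I,\\ 0,&i\in S\text{ and }\theta_q=1,\\ 3/4,&\text{otherwise.}\end{cases}
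$$

The marginal costs of these three types lie in $[3/8,1/2]$, $[0,1/8]$ and $[3/4,7/8]$, respectively. At the unique optimum, the cheap agents produce 1 and the expensive agents produce 0. The agents outside $I$ share $X_t^*=M-|S|\theta_q$ equally. The constraint binds, with a multiplier $\lambda_t^*\in[3/8,1/2]$, and $P_T\le2|S|(R-1)$.

The marginal cost of each agent in $I$ differs from $\lambda_t^*$ by at least $1/4$. Hence

$$
f_t(x_t)-f_t(x_t^*)\ge\frac14\sum_{i\in I}|x_{i,t}-x^*_{i,t}|-\lambda_t^*g_t(x_t).
$$

Put $X_t=\sum_{j\notin I}x_{j,t}$. Since $[u]_+-\lambda_t^*u\ge|u|/4$ for every real $u$, the triangle inequality gives

$$
f_t(x_t)-f_t(x_t^*)+[g_t(x_t)]_+\ge\tfrac14|X_t-X_t^*|. \tag{4.9}
$$

Decode $\theta_q$ as 1 if the slot average of $X_t$ is below $M-s_0/2$. When $|S|\ge s_0$, a wrong bit means that this average misses $X_t^*$ by at least $s_0/2$. By Lemma 4.6, some instance has $\mathbb E[Reg_T+Vio_T^+]\gtrsim Ts_*$.

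It remains to choose the parameters. Put

$$
\alpha=\min\{1,(\rho/m)^{1/3}\},\qquad\bar s=\lceil\alpha M\rceil,\qquad R=1+\lfloor P/(2\bar s)\rfloor .
$$

Then $P_T\le P$. Since $\alpha N\ge1$, we have $\alpha N/3\le\bar s\le3\alpha N/2$. Since $P\ge N$, we have $\rho N/2\le P\le\rho N$. Therefore

$$
\rho/(6\alpha)\le R\le3\rho/\alpha\le3(\rho+m)\le T.
$$

Using $\rho/m\ge\alpha^3$, we get $N\sqrt{R/m}\ge\alpha N/\sqrt6$. Hence $s_*\gtrsim\alpha N$, which proves (c). ∎

**Remark 4.1.** The instances in (b) have many optimal solutions, and Assumption 2.3 holds for the selection constructed in the proof. The instances in (c) have unique optimal solutions.

### 4.3 Minimax rates

Let $\mathcal M_{\rm c}$ be the minimax value of $\max\{\mathbb E\,Reg_T,\mathbb E\,Vio_T\}/(NT)$. The infimum is over $\varepsilon$-private algorithms, and the supremum is over instances satisfying Assumptions 2.2 and 2.3. Define $\mathcal M_{\rm s}$ in the same way with $Vio_T^+$. Let $\mathcal M_{\rm d}$ be the latter value under the additional Assumption 2.4.

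**Theorem 4.4.** *Suppose Assumption 2.1 holds. Let $N\ge2$, $0<\varepsilon\le1$ and $T\ge3\Delta\rho(1+m)$. In both privacy models,*

$$
\begin{aligned}
\min\{1,(n/m)^{1/2}\}&\lesssim\mathcal M_{\rm c}\lesssim\ell^{3/2}\min\{1,(n/m)^{1/2}\},\\
\min\{1,(n\rho/m)^{1/4}\}&\lesssim\mathcal M_{\rm s}\lesssim\ell\,\min\{1,(n\rho/m)^{1/4}\}.
\end{aligned}
$$

*If also $P\ge N$, then*

$$
\min\{1,(\rho/m)^{1/3}\}\lesssim\mathcal M_{\rm d}\lesssim\min\{1,(\rho/m)^{1/3}\}.
$$

*Proof.* Theorem 4.3 gives the lower bounds, since $T\ge3(\rho+m)$. Each minimax value is at most 1. Moreover $\sqrt{\Delta\rho/T}\le(1+m)^{-1/2}$, which is at most each of the three capped rates. The logarithms in Theorem 4.1 are $\mathcal O(\ell)$. Theorems 4.1 and 4.2(a) therefore give the upper bounds. ∎

We finally allow the privacy parameter to grow with the horizon.

**Corollary 4.1.** *Fix $N\ge2$, $n$ and $B$, and let $1\le P(T)=o(T)$. In either privacy model, the following are equivalent.*

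*(i) There are $\varepsilon(T)$-private algorithms with $\max\{\mathbb E\,Reg_T,\mathbb E\,Vio_T^+\}=o(T)$, uniformly under Assumptions 2.1–2.3.*

*(ii) $\varepsilon(T)^2/P(T)\to\infty$.*

*If $Vio_T^+$ is replaced by $Vio_T$ in (i), then $\varepsilon(T)\to\infty$ already suffices.*

*Proof.* Both sufficiency claims follow from Theorem 4.1, because $\alpha_{\rm s}\to0$ and $\alpha_{\rm c}\to0$, respectively.

Conversely, suppose that $\varepsilon^2\le CP$ along a subsequence, with $C\ge1$. Use the construction for Theorem 4.3(c) with $S=\{1\}$, $s_0=1$ and $R=\lceil\varepsilon^2\rceil$. Set any further constraints to zero. For large $T$ we have $R\le T$.

Scale all ranges and loads by $c=1/(2C)$, and replace each cost $f(x)$ by $cf(x/c)$. Then $P_T\le2c(R-1)\le P$. Only one agent's data depend on $\theta$, so $\mathsf I(\theta;X)\le\varepsilon^2/2\le R/2$, whatever the size of $\varepsilon$. By (4.6) and (4.9), some instance has $\mathbb E[Reg_T+Vio_T^+]\gtrsim cT$. ∎

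## 5 Conclusions

We have determined the long-horizon cost of protecting each agent's whole data stream for $\varepsilon\le1$, with and without a trusted operator. The bounds match up to constants for dispatch with a binding balance constraint and $P\ge N$, and up to logarithms for general coupled constraints. Under cumulative violation, this cost does not depend on the motion of the optimal solutions. Under stepwise violation, it grows as the cube root of the path length for dispatch and as the fourth root in general.

Several questions remain. Our lower bounds cover concentrated and pure differential privacy, but not every $(\varepsilon,\delta)$-private algorithm. We do not claim that the transient term $\sqrt{\Delta\rho/T}$ is optimal, and we have not determined the dispatch rate for $P\ll N$. Adaptation to an unknown path length is proved only for dispatch.

## References

- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
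- Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security*.
- Duchi, J., Jordan, M. and Wainwright, M. (2013). Local privacy and statistical minimax rates. *FOCS*.
- Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Han, S., Topcu, U. and Pappas, G. J. (2017). Differentially private distributed constrained optimization. *IEEE Transactions on Automatic Control*. arXiv:1411.4105.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Henzinger, M., Sricharan, A. R. and Steiner, T. A. (2024). Private counting of distinct elements in the turnstile model and extensions. *APPROX/RANDOM*.
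- Hsu, J., Huang, Z., Roth, A. and Wu, Z. S. (2016). Jointly private convex programming. *SODA*. arXiv:1411.0998.
- Huang, Z. and Zhu, X. (2018). Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*.
- Huo, W. et al. (2024). Differentially private dual gradient tracking for distributed resource allocation. arXiv:2403.18275.
- Jain, P., Raskhodnikova, S., Sivakumar, S. and Smith, A. (2023). The price of differential privacy under continual observation. *ICML*.
- Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.
- Joseph, M., Roth, A., Ullman, J. and Waggoner, B. (2018). Local differential privacy for evolving data. *NeurIPS*.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*.
- Kearns, M., Pai, M., Roth, A. and Ullman, J. (2014). Mechanism design in large games: incentives and privacy. *ITCS*.
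- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, X., Yi, X. and Xie, L. (2021). Distributed online optimization for multi-agent networks with coupled inequality constraints. *IEEE Transactions on Automatic Control*. arXiv:1805.05573.
- Pan, Z., Lei, H., Zuo, F., Bian, Z. and Li, T. (2026). Distributed online convex optimization with nonseparable costs and constraints. arXiv:2602.10452.
- Sinha, A. and Vaze, R. (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- Supantha, S. and Sinha, A. (2025). Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867.
- Weinberger, M. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
- Wu, W., Zhu, S., Liu, S. and Guan, X. (2022). Differentially private distributed mismatch tracking algorithm for constraint-coupled resource allocation problems. arXiv:2204.07330.
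- Yang, J., Zhou, X., Mushsharat, M. and Ren, S. (2026). Online allocation with differential privacy. arXiv:2611.17554.
- Yi, X., Li, X., Xie, L. and Johansson, K. H. (2020). Distributed online convex optimization with time-varying coupled inequality constraints. *IEEE Transactions on Signal Processing*, 68:731–746.
- Zhou, Y., Wang, X. and Li, T. (2025). Distributed online economic dispatch with time-varying coupled inequality constraints. arXiv:2512.16241.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
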